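# Dimension-Independent Capacity for Spherical Neural Manifolds with Fixed Pairwise Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Wakhloo, Sussman and Chung, $P$ spheres of dimension $K$ share an axis correlation $\lambda$, and their capacity at fixed radius is of order $1/K$. We ask how far this capacity can be raised while every pair of spheres keeps exactly the joint law it has in that model. For fixed $K$, fixed $0<\lambda<1$ and $P\to\infty$, we construct ensembles with limiting zero-margin capacity at least $2/3$, whatever the dimension and radius. The construction packs $P$ equi-isoclinic $K$-dimensional subspaces with a fixed angle into $(1+o(1))P$ dimensions. We also prove a lower bound on the number of neurons that any such ensemble needs. For $K\ge2$ and $1/\lambda\in\{9,11,13,\dots\}$ we match it: the best zero-margin capacity tends to $2(1+\lambda)/(3-\lambda)$ as the dimension or the radius grows.

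---

*Introduction:* The manifold capacity is the number of randomly labeled object manifolds per neuron that a hyperplane can separate [1,2]. Wakhloo, Sussman and Chung [3] extended it to correlated manifolds. For spheres with homogeneous correlations they found a duality, in which an axis correlation $\lambda$ acts as a rescaling of the radius by $\sqrt{1-\lambda}$. The capacity of such spheres still decays like $1/K$. The authors suggested that training objectives which correlate manifold axes might improve classification.

Homogeneous models have since been used for other readouts [4,5], and the alignment of manifolds in networks is often measured pair by pair, for example by principal angles [6]. It is therefore natural to ask how much capacity a given pairwise alignment allows.

In this Letter we keep every pair of spheres as it is in [3] and optimize over the remaining freedom. A sphere has no preferred axes, so the correlation between two spheres is specified only up to a rotation. These rotations need not cancel around a triangle. We show that a suitable choice removes the factor $K$ from the number of neurons required, and we bound what any choice can achieve.

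*Problem statement:* The manifolds are
$$M^\mu=\Big\{r_0u_0^\mu+r\sum_{i=1}^Ks_iu_i^\mu:\ |s|\le1\Big\},\qquad \mu=1,\dots,P,$$
with $r,r_0>0$, independent uniform labels $y^\mu=\pm1$, and jointly Gaussian centroids and axes with covariance tensor $C$. The capacity at margin $\kappa\ge0$ is [3]
$$\frac1{\alpha_{cor}(\kappa)}=\frac1P\,\mathbb E\min_{V\in\mathcal A}\|V-T\|_{y,C}^2,\qquad \mathcal A=\{V:\ r_0V_0^\mu-r|V^\mu_{i>0}|\ge\kappa\ \ \forall\mu\}.\tag{1}$$
Here $T$ is centered Gaussian with covariance $y^\mu y^\nu C^{\mu,i}_{\nu,j}$, and $\|\cdot\|_{y,C}$ is its Mahalanobis norm.

Equation (1) was derived by the replica method. We take it as the definition, and our arguments from there are rigorous. At $\kappa=0$ and fixed labels, the expected minimum is the statistical dimension of the cone generated by the signed manifolds, which is known to locate the separability threshold [7].

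As in [3], the centroids have covariance $(1-\psi)\delta_{\mu\nu}+\psi$ with $0\le\psi<1$, and they are uncorrelated with the axes. Write the axis covariance as a matrix $\Gamma\succeq0$ of $K\times K$ blocks. Fix $0<\lambda<1$, and call $\Gamma$ *isoclinic* if
$$\Gamma_{\mu\mu}=I,\qquad \Gamma_{\mu\nu}=\lambda O_{\mu\nu}\ \text{ with $O_{\mu\nu}$ orthogonal}\quad(\mu\ne\nu).\tag{2}$$
The homogeneous model has $O_{\mu\nu}=I$. For any one pair, $O_{\mu\nu}$ can be removed by rotating the axes of $M^\nu$, which leaves that sphere unchanged. So each pair $(M^\mu,M^\nu)$ has the same law in all isoclinic ensembles. Geometrically, $\Gamma$ is the Gram matrix of orthonormal bases of *equi-isoclinic* subspaces [8], all of whose principal angles equal $\arccos\lambda$.

Set
$$\hat r=\frac r{r_0\sqrt{1-\psi}},\qquad \hat\kappa=\frac\kappa{r_0\sqrt{1-\psi}},\qquad \Delta(\Gamma)=\frac1{\alpha_{cor}(\kappa)}-\frac1{\alpha_{point}(\hat\kappa)}.$$
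Here $1/\alpha_{point}(\hat\kappa)=\mathbb E\,\xi_+^2$ with $\xi\sim\mathcal N(\hat\kappa,1)$ is Gardner's formula [1], equal to $1/2$ at zero margin. Thus $\Delta$ counts the extra neurons per manifold that spheres need compared with points. Let $\Delta^*$ be its infimum over positive definite isoclinic $\Gamma$. Throughout, $o(1)$ refers to $P\to\infty$ with all other parameters fixed.

*Twisted correlations:* In the homogeneous model, $\Delta$ grows linearly in $K$ at every fixed radius, and it approaches $K$ at large radius. Our first result is that for all $K,\lambda,\psi,r$ and $\kappa$,
$$\Delta^*\le1+o(1).\tag{3}$$
At zero margin and large radius, the capacity therefore rises from $2/(2K+1)$ to at least $2/3$ with no change in any pair. Proofs are in the Supplementary Material (SM).

The construction starts from anticommuting symmetric orthogonal matrices $\gamma_1,\dots,\gamma_K$. Each basis vector $e$ gives a frame $[\gamma_1e,\dots,\gamma_Ke]$, so there are as many frames as dimensions. The overlap matrix of two such frames is skew-symmetric. To first order, adding a small skew matrix to $\lambda I$ rotates it without changing its singular values. A combinatorial design makes the overlaps small, and a correction of rank $o(P)$ makes Eq. (2) exact.

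*The limit of the improvement:* Define
$$x=\frac{2\lambda}{1-\lambda},\qquad m=1+\big\lceil\max(x,1/x)\big\rceil .$$
Our second result is that, with $c$ depending only on $\lambda$,
$$\Delta^*\ge1-\frac1m-\frac c{(K\hat r^2)^{1/3}}-o(1).\tag{4}$$
For large $K\hat r^2$, Eqs. (3) and (4) place the optimal zero-margin capacity asymptotically between $2/3$ and $1$. Their gap $1/m$ is at most $\min(2\lambda,1-\lambda)$, so it closes for both weak and strong correlations.

*The special cases of equality:* A refined construction gives
$$\Delta^*\le1-\frac1m+o(1)\tag{5}$$
at every radius and margin, in each of the following cases:

- **(a)** $K\ge2$, and $1/\lambda$ is an odd integer at least $9$ (at least $5$ if $K$ is even).
- **(b)** $K$ is even, and $\lambda\le1/(2K+1)$.

In these cases the constant $1-1/m$ in Eq. (4) is optimal. In case (a) it equals $(1-\lambda)/(1+\lambda)$. Letting $P\to\infty$ and then $K\hat r^2\to\infty$, the best capacity in that case satisfies
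$$\frac1{\alpha_{cor}(\kappa)}\longrightarrow\frac{1-\lambda}{1+\lambda}+\frac1{\alpha_{point}(\hat\kappa)}.\tag{6}$$
This limit depends on $\lambda$ but not on $r$. At the optimum, the correlation no longer acts as a rescaling of the radius.

*Comparison with other packing results:* Let $n_{K,\lambda}(d)$ be the largest number of equi-isoclinic $K$-dimensional subspaces of $\mathbb R^d$ with angle $\arccos\lambda$. For fixed $K$ and $\lambda$ and $d\to\infty$, our proofs give
$$(1-o(1))\,d\ \le\ n_{K,\lambda}(d)\ \le\ \Big(\frac m{m-1}+o(1)\Big)d.\tag{7}$$
For $K=1$, Jiang, Tidor, Yao, Zhang and Zhao [9] determined the exact rate and suggested studying higher-dimensional analogs. Tensoring their lines with $\mathbb R^K$ gives only of order $d/K$ subspaces. Balla [10] proved linear upper bounds for complex lines, and our lower bound on $\Delta^*$ uses his matrix projection idea. Work on general $K$ has concentrated on tight frames and on bounds over all angles [8,11,12]. We know of no earlier fixed-angle construction whose rate is independent of $K$.

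Anticommuting matrices also appear in [8,11], where they index the subspaces. Here they index the axes. Our use of designs and Hadamard matrices adapts the construction of Steiner equiangular tight frames [13].

*Discussion:* Pairwise geometry can leave the capacity undetermined by a factor of order $K$, even when it is exactly that of the homogeneous model. This limits the correlation metrics proposed as future work in [3]: a metric that uses only the laws of pairs of spheres cannot distinguish the ensembles above.

For general covariances, no fixed order suffices. For every $k$, SM Section 5 gives two ensembles in which any $k$ spheres have the same joint law, while at large radius their zero-margin capacities are arbitrarily close to $2$ and to $2/(2K+1)$.

The results have three limitations. Outside cases (a) and (b), we do not close the gap $1/m$. Our construction needs $P$ at least exponential in $K$, and we do not know whether this is necessary. Finally, Eq. (4) uses the exact equality in Eq. (2). If the blocks need only be $\lambda I+o(1)$, the non-shared parts of the axes can be drawn at random in dimension $\lceil\sqrt P\,\rceil$, and then $\Delta\to0$.

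---

# Supplementary Material

We write $J$ for an all-ones matrix and $\beta=x/2=\lambda/(1-\lambda)$. We factor $\Gamma_{\mu\nu}=U_\mu^TU_\nu$, where each $U_\mu$ is a $KP\times K$ matrix with orthonormal columns. The matrix $\Sigma=\sum_\mu U_\mu U_\mu^T$ has the same spectrum as $\Gamma$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $\Gamma$.

## 1. Capacity and the Spectrum of the Axis Covariance

For $\rho>0$, define $D(\rho)=P^{-1}\operatorname{tr}[\rho\Sigma(I+\rho\Sigma)^{-1}]$.

**Claim 1.** *Let $\Gamma$ be any axis covariance with identity diagonal blocks.*

*(i) If at most $d$ eigenvalues of $\Gamma$ exceed $\eta\ge0$, then*
$$\Delta(\Gamma)\le\frac{d+1}P+2\hat r\sqrt{K\eta/\alpha_{point}(\hat\kappa)}+\hat r^2K\eta.$$

*(ii) For fixed $0<\delta\le1/2$,*
$$\Delta(\Gamma)\ge(1-2\delta)\,D(\delta^2\hat r^2)-\delta-o(1).$$

*Proof.* Substitute $V^\mu_{i>0}=y^\mu U_\mu^Tw$ and $V_0^\mu=\sqrt{1-\psi}\,v_\mu+\sqrt\psi\,y^\mu b$ in Eq. (1). Under this linear map, $T$ is the image of a standard Gaussian vector, and the Mahalanobis norm is the least Euclidean norm of a preimage. Minimizing over the $v_\mu$ gives
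$$\frac P{\alpha_{cor}}=\mathbb E\min_{w,b}\Big\{|w-g|^2+(b-g_0)^2+\sum_\mu\big(\xi_\mu+\hat r|U_\mu^Tw|-\chi y^\mu b\big)_+^2\Big\}.\tag{S1}$$
Here $\chi=\sqrt{\psi/(1-\psi)}$, the variables $g,g_0$ are standard Gaussian, $\xi_\mu\sim\mathcal N(\hat\kappa,1)$, and these variables and the labels are all independent. Equation (S1) also defines the capacity for singular $\Gamma$.

(i) Take $b=0$, and let $w$ be the projection of $g$ onto the eigenspaces of $\Sigma$ with eigenvalue at most $\eta$. Then $\mathbb E|w-g|^2\le d$ and $\sum_\mu\mathbb E|U_\mu^Tw|^2\le\eta KP$. Now use $(\xi+z)_+\le\xi_++z$ for $z\ge0$, and Cauchy–Schwarz.

(ii) Put $\rho=\delta^2\hat r^2$, $D=D(\rho)$, $F=\rho\Sigma(I+\rho\Sigma)^{-1}$ and $z_\mu=\rho U_\mu^T(I+\rho\Sigma)^{-1}g$. Then
$$\sum_\mu U_\mu z_\mu=Fg,\qquad \sum_\mu\mathbb E|z_\mu|^2=\rho\operatorname{tr}F(I-F)\le\rho PD,$$
and each $z_\mu$ has covariance at most $\rho I$. Define
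$$a^0_\mu=(\xi_\mu)_++|z_\mu|/\hat r,\qquad s=\frac1P\sum_\mu y^\mu a_\mu^0,\qquad a_\mu=a^0_\mu+|s|-y^\mu s\ \ge a_\mu^0.$$
The $a_\mu^0$ are independent of the labels, so $\mathbb Es^4=O(P^{-2})$. Hence $\sigma=\sum_\mu y^\mu a_\mu=|s|\sum_\mu y^\mu$ has $\mathbb E\sigma^2=O(1)$.

We have $u_+^2\ge2a_\mu u-a_\mu^2$ for all real $u$, and $a_\mu\hat r|U_\mu^Tw|\ge z_\mu^TU_\mu^Tw$. The expression in braces in (S1) is therefore at least
$$\big[|w-g|^2+2w^TFg\big]+\big[(b-g_0)^2-2\chi\sigma b\big]+\sum_\mu(2a_\mu\xi_\mu-a_\mu^2).$$
The first bracket has expected minimum $\operatorname{tr}(2F-F^2)\ge PD$. The second has expected minimum $O(1)$.

With $e_\mu=a_\mu-(\xi_\mu)_+$, the last summand equals $(\xi_\mu)_+^2-2e_\mu(\xi_\mu)_--e_\mu^2$. Also $P^{-1}\sum_\mu\mathbb Ee_\mu^2\le\delta^2D+o(1)$ and $\mathbb E(\xi_\mu)_-^2\le1$. Thus
$$\Delta\ge D-2\delta\sqrt D-\delta^2D-o(1),$$
and $2\sqrt D\le1+D$ finishes the proof. ∎

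In the homogeneous model $\Gamma\succeq(1-\lambda)I$, so $D(\rho)\ge K\rho(1-\lambda)/(1+\rho(1-\lambda))$. Claim 1 then shows that $\Delta$ is of order $K$ for large $K$ at fixed radius, and that it tends to $K$ as $P\to\infty$ and then $r\to\infty$.

## 2. Isoclinic Ensembles with One Dimension per Manifold

**Claim 2.** *Fix $K\ge1$ and $0<\lambda<1$. There are isoclinic matrices of rank at most $(1+o(1))P$. For each $0<\eta<1$, there are positive definite isoclinic matrices with at most $(1+o(1))P$ eigenvalues above $\eta$. Hence Eq. (3) and the left inequality of Eq. (7) hold.*

We use two definitions.

- A *cell* of size $p$ is a positive semidefinite block-circulant matrix $(B_{jl})_{j,l\in\mathbb Z_p}$ with $B_{jj}=I_K$ and $B_{jl}=\beta(O_{jl}-I)$ for $j\ne l$, where each $O_{jl}$ is orthogonal.
- A *gadget* for $B$ is a positive semidefinite matrix with $L\ge2$ copies of $B$ on its diagonal, in which every $K\times K$ block outside these copies is skew-symmetric.

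*Proof.* Take the real algebra generated by $\gamma_1,\dots,\gamma_K$ with $\gamma_i\gamma_k+\gamma_k\gamma_i=2\delta_{ik}$, and declare its $2^K$ monomials $e_b$ orthonormal. Left multiplication by $\gamma_i$ is a symmetric signed permutation matrix. The frames $X_b=[\gamma_1e_b,\dots,\gamma_Ke_b]$ satisfy
$$X_b^TX_{b'}+X_{b'}^TX_b=2\delta_{bb'}I_K.$$
So $G=(X_b^TX_{b'})$ is a gadget for the cell $B=I_K$ of size one. It has $L=2^K$ and rank at most $L$. The gadget $(1-\eta)G+\eta I$ is positive definite and has at most $L$ eigenvalues above $\eta$.

Apply Lemma 1 to both gadgets. Equation (3) follows from Claim 1(i), letting $P\to\infty$ and then $\eta\to0$. ∎

**Lemma 1.** *Let $B$ be a positive definite cell of size $p$. Let $G$ be a gadget for $B$ with at most $\zeta Lp$ eigenvalues above $\eta\ge0$. Then for every $P$ there is an isoclinic $\Gamma$ with at most $(\zeta+o(1))P$ eigenvalues above $\eta$. It is positive definite if $G$ is.*

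*Proof.* By Wilson's theorem [14], for all large $v\equiv1\pmod{L(L-1)}$ there is a family of $L$-subsets of $\{1,\dots,v\}$, called lines, that covers each pair exactly once. Each point lies on $n=(v-1)/(L-1)$ lines.

A Hadamard matrix of order $q$ exists whenever $q-1$ is a prime congruent to $3$ modulo $4$ [15]. By the prime number theorem for progressions, we may take $q>n$ with $q/n\to1$. Normalize the first row to be constant. For each point $a$, assign distinct nonconstant rows $h_{a\ell}\in\{\pm1\}^q$ to the lines $\ell$ through $a$.

Independently for each line $\ell$, form a relabeled copy $G^\ell$ of $G$. Match its cells to the points of $\ell$ uniformly at random, and give each cell an independent uniform cyclic shift. The diagonal copies of $B$ are unchanged. For distinct $a,c\in\ell$ put
$$S_{aj,cl}=\frac{1-\lambda}q\,G^\ell_{aj,cl},\qquad \Lambda_{aj,cl}=\big(\lambda^2I+S_{aj,cl}^2\big)^{1/2},$$
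which is defined for large $q$. Put $\Lambda_{aj,al}=\lambda I$. Index $P=vqp$ manifolds by triples $(a,s,j)$, and set
$$\Gamma_{asj,\,cs'l}=\Lambda_{aj,cl}+\begin{cases}(1-\lambda)\,\delta_{ss'}B_{jl},&a=c,\\ h_{a\ell}(s)\,h_{c\ell}(s')\,S_{aj,cl},&a\ne c,\ \ a,c\in\ell.\end{cases}$$

This symmetric matrix satisfies Eq. (2). For $a=c$, its blocks are $I$, $\lambda I$ or $\lambda O_{jl}$. For $a\ne c$, the skew block $S$ commutes with the symmetric block $\Lambda$, so $(\Lambda\pm S)^T(\Lambda\pm S)=\Lambda^2-S^2=\lambda^2I$.

It remains to check positivity and count eigenvalues. Apply the normalized Hadamard transform in the index $s$. Then $\Gamma$ becomes the direct sum of

- one matrix $(1-\lambda)G^\ell$ for each of the $vn/L$ lines;
- $v(q-1-n)$ copies of $(1-\lambda)B$, from the unassigned rows;
- the matrix $(1-\lambda)I_v\otimes B+q\Lambda$, from the constant rows.

The first group has at most $\zeta vnp\le\zeta P$ eigenvalues above $\eta$. The other two have total size $o(P)$. Only the positivity of the last matrix is in question.

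All blocks $\Lambda_{aj,cl}$ with $a\ne c$ have the same mean $Z$, and $0\preceq Z\preceq\lambda I$. Hence
$$\mathbb E\Lambda=J_v\otimes J_p\otimes Z+I_v\otimes J_p\otimes(\lambda I-Z)\succeq0.$$
Write $q(\Lambda-\mathbb E\Lambda)=\sum_\ell E_\ell$. The $E_\ell$ are independent centered symmetric matrices of norm $O(1/q)$, each supported on the $O(1)$ indices belonging to its line.

In $\mathbb E\operatorname{tr}(\sum_\ell E_\ell)^4$, a term vanishes unless every line in it occurs at least twice and its lines meet. There are $O(v^3)$ such terms, so the expectation is $O(v^3/q^4)=o(1)$. For some outcome, therefore, $\|q(\Lambda-\mathbb E\Lambda)\|=o(1)$. Since $B\succ0$, the last matrix is then positive definite for large $v$.

Consecutive values of $vqp$ have ratio tending to one. For other $P$, take a principal submatrix and use interlacing. ∎

## 3. The Lower Bound for Arbitrary Isoclinic Ensembles

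**Claim 3.** *There is $c_0$, depending only on $\lambda$, such that for fixed $K$ and $\rho>0$ every isoclinic $\Gamma$ satisfies*
$$D(\rho)\ge1-\frac1m-\frac{c_0}{K\rho}-o(1).\tag{S2}$$
*Hence Eq. (4) and the right inequality of Eq. (7) hold.*

*Proof.* Rotate the axes within each sphere as in Lemma 2 below. This does not change $\Sigma$. Fix $i\le K$, and let $G_i=((\Gamma_{\mu\nu})_{ii})_{\mu,\nu}$ be the Gram matrix of the $i$th axes. Its restriction to the set $\mathcal G$ of Lemma 2 equals $(1-\lambda)(I-A)+\lambda J$, where $A_{\mu\mu}=0$ and
$$A_{\mu\nu}=\beta\big(1-(O_{\mu\nu})_{ii}\big)=\tfrac\beta2\,|(O_{\mu\nu}-I)e_i|^2.$$
Since $G_i\succeq0$, at most one eigenvalue of $A$ exceeds $1$. By Lemma 2, the row sums of $A$ are $O(\log\log P)$, and
$$0\le A_{\mu\nu}\le\min(x,1/x)+o(1).$$
By the definition of $m$, we can choose $\tau>0$, depending only on $\lambda$, with $(m-2)\min(x,1/x)<1-\tau$.

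Lemma 3 now bounds $\operatorname{tr}e^{-t(I-A)}$. Adding $\beta J$ to $I-A$ can only lower this trace. By interlacing, restoring the $o(P)$ omitted indices raises it by at most $o(P)$. So for each fixed $t>0$,
$$\frac1P\operatorname{tr}e^{-tG_i/(1-\lambda)}\le\frac1m+3e^{-\tau t}\sum_{j=0}^{m^2}\frac{t^j}{j!}+o(1).$$
The left side is at most $1$. Integrate against $\omega e^{-\omega t}dt$ with $\omega=1/(K\rho(1-\lambda))$. The reverse Fatou lemma gives
$$\frac1P\operatorname{tr}(I+K\rho G_i)^{-1}\le\frac1m+\frac{c_0}{K\rho}+o(1),\qquad c_0=\frac3{1-\lambda}\sum_{j=0}^{m^2}\tau^{-j-1}.$$

Now $\Sigma=\sum_i\Sigma_i$, where $\Sigma_i=\sum_\mu U_\mu e_ie_i^TU_\mu^T$ has the same nonzero eigenvalues as $G_i$. The function $f(u)=u/(1+u)$ is concave, so $\operatorname{tr}f$ is concave on positive semidefinite matrices. Thus $\operatorname{tr}f(\rho\Sigma)\ge K^{-1}\sum_i\operatorname{tr}f(K\rho G_i)$, which proves (S2).

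For Eq. (4), apply Claim 1(ii) with $\delta=(K\hat r^2)^{-1/3}$, and take $c=c_0+3$. If this $\delta$ exceeds $1/2$, the asserted bound is below $-1/2$ and follows from Claim 1(ii) at $\delta=1/2$. For Eq. (7), use $\operatorname{rank}\Gamma\ge PD(\rho)$, and let $P\to\infty$ and then $\rho\to\infty$. ∎

**Lemma 2.** *Let $\Gamma$ be isoclinic. After multiplying each $U_\mu$ on the right by an orthogonal matrix, there is a set $\mathcal G$ of $P-o(P)$ indices such that, for distinct $\mu,\nu\in\mathcal G$,*
$$\|O_{\mu\nu}-I\|\le1/\beta+o(1),\qquad \sum_{\nu'\ne\mu}\|O_{\mu\nu'}-I\|_F^2\le\log\log P.$$

*Proof.* Following the idea of [10], consider the projections $\Pi_\mu=U_\mu U_\mu^T$. Their Frobenius Gram matrix is $K(1-\lambda^2)I+K\lambda^2J$. So $\|\sum_\mu c_\mu\Pi_\mu\|_F^2\le K\sum_\mu c_\mu^2$ whenever $\sum_\mu c_\mu=0$. By duality, all unit vectors $u,w$ satisfy
$$\sum_\mu\big(u^T\Pi_\mu w-P^{-1}u^T\Sigma w\big)^2\le K.\tag{S3}$$

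Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma$. Equation (2) gives
$$\sigma_1\le1+\lambda P,\qquad \sum_i\sigma_i=KP,\qquad \sum_i\sigma_i^2\ge K\lambda^2P^2.\tag{S4}$$
Hence $KP\sigma_K\ge\sum_{i\ge K}\sigma_i^2\ge\lambda^2P^2-O(P)$. For large $P$ this gives $\sigma_K\ge2c_1P$ with $c_1=\lambda^2/(3K)$.

Let $W$ have the top $K$ orthonormal eigenvectors as columns. By polar decomposition, rotate each $U_\mu$ so that $Y_\mu=W^TU_\mu$ is symmetric and positive semidefinite. Applying (S3) to pairs of columns of $W$ gives
$$\sum_\mu\big\|Y_\mu^2-P^{-1}\operatorname{diag}(\sigma_1,\dots,\sigma_K)\big\|_F^2\le K^3.\tag{S5}$$
In particular, $Y_\mu^2\succeq c_1I$ for all but $O(1)$ indices.

Let $w$ be the next eigenvector. Since $W^T\Sigma w=0$, (S3) gives $\sum_\mu|Y_\mu U_\mu^Tw|^2\le K^2$. Therefore $\sigma_{K+1}=\sum_\mu|U_\mu^Tw|^2=O(1)$, and $\sum_{i>K}\sigma_i^2=O(P)$. Now (S4) forces $\sigma_i=\lambda P+O(1)$ for $i\le K$, and (S5) yields
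$$\sum_\mu\|Y_\mu-\sqrt\lambda I\|_F^2\le\lambda^{-1}\sum_\mu\|Y_\mu^2-\lambda I\|_F^2=O(1).\tag{S6}$$

The block matrix with entries $R_{\mu\nu}=\Gamma_{\mu\nu}-Y_\mu Y_\nu=U_\mu^T(I-WW^T)U_\nu$ is positive semidefinite, and $\|R\|_F^2=\sum_{i>K}\sigma_i^2=O(P)$. Together with (S6), this gives $\sum_{\mu\ne\nu}\|O_{\mu\nu}-I\|_F^2=O(P)$.

Discard each $\mu$ whose row of this sum exceeds $\log\log P$, or for which $\|Y_\mu-\sqrt\lambda I\|>P^{-1/4}$. Only $o(P)$ indices are lost. On the rest, $R_{\mu\mu}=(1-\lambda)I+o(1)$ and $R_{\mu\nu}=\lambda(O_{\mu\nu}-I)+o(1)$. The first assertion follows from $\|R_{\mu\nu}\|^2\le\|R_{\mu\mu}\|\,\|R_{\nu\nu}\|$. ∎

The next lemma combines interlacing with closed-walk counts, as in [9], and sorts walks by the number of vertices they visit, as in [16]. Its main terms do not depend on the degrees. This is why $c_0$ does not depend on $K$.

**Lemma 3.** *Let $A$ be a symmetric nonnegative matrix of order at most $P$, with zero diagonal, row sums $O(\log\log P)$, and at most one eigenvalue above $1$. Suppose $(m-2)\max A_{\mu\nu}\le1-\tau$. Then for fixed $t>0$,*
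$$\operatorname{tr}e^{t(A-I)}\le\frac Pm+3Pe^{-\tau t}\sum_{j=0}^{m^2}\frac{t^j}{j!}+o(P).$$

*Proof.* Let $a_1\ge a_2\ge\cdots$ be the eigenvalues, so that $a_1=O(\log\log P)$. The *weight* of a rooted closed walk of length $n$ is the product of the entries of $A$ along it. Its *mass* is its weight times $e^{-t}t^n/n!$. The trace is the total mass of all such walks.

*Walks visiting at least $m$ vertices.* Let $A^{(\mu)}$ be $A$ with vertex $\mu$ deleted, and let $a_1^{(\mu)}\ge0$ be its top eigenvalue. The mass of the walks that visit $\mu$ is
$$\operatorname{tr}e^{t(A-I)}-\operatorname{tr}e^{t(A^{(\mu)}-I)}\le1+e^{t(a_1-1)}-e^{t(a_1^{(\mu)}-1)},$$
by interlacing and $a_2\le1$. Let $\phi$ be a unit top eigenvector of $A$. Testing $A^{(\mu)}$ on its restriction gives $a_1^{(\mu)}\ge a_1(1-2\phi_\mu^2)$. The sum of the displayed bound over $\mu$ is thus at most $P+2ta_1e^{ta_1}=P+o(P)$.

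This sum counts each walk once for every vertex it visits. So the walks visiting at least $m$ vertices have mass at most $P/m+o(P)$.

*Walks visiting a set $S$ with $|S|<m$.* Cut such a walk at its first visit to each vertex, and erase the loops in each piece. What remains is a closed *skeleton* walk of length $j\le m^2$ that still visits all of $S$. The original walk is recovered by inserting a closed walk within $S$ at each of the $j+1$ positions of the skeleton.

The row sums of $A$ within $S$ are at most $1-\tau$, and there are $\binom nj$ ways to choose the inserted lengths. The walks of length $n$ with a given skeleton therefore have total weight at most $\binom nj(1-\tau)^{n-j}$ times the weight of the skeleton. Summing over $n$ and over skeletons bounds their mass by
$$e^{-\tau t}\sum_{j=0}^{m^2}\frac{t^j}{j!}\operatorname{tr}A^j.$$

For odd $j$, $\operatorname{tr}A^j\le P+a_1^j$. For even $j$, the inequality $\operatorname{tr}A^{j+1}\ge0$ gives
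$$\operatorname{tr}A^j\le P+\sum_i|a_i|^{j+1}\le P+2\sum_i(a_i)_+^{j+1}\le3P+2a_1^{j+1}.$$
In both cases $\operatorname{tr}A^j\le3P+o(P)$. ∎

## 4. Ensembles that Attain the Lower Bound

**Claim 4.** *Assume case (a) or (b) of the main text. For every $\eta>0$ there are positive definite isoclinic matrices with at most $(1-1/m+o(1))P$ eigenvalues above $\eta$. Hence Eq. (5) holds.*

*Proof.* Call the vectors $\mathbf 1\otimes z\in\mathbb R^m\otimes\mathbb R^K$ *constant*. Every cell of size $m$ preserves the constant vectors and their orthogonal complement. We will find three objects:

1. a cell $B^0$ of size $m$ whose kernel is exactly the constant vectors;
2. a gadget $G^0$ for $B^0$ of rank at most $L(m-1)$;
3. cells $B$, arbitrarily close to $B^0$, that are positive definite on the constant vectors.

These suffice. Fix a small $\epsilon>0$. For $B$ close enough to $B^0$, the matrix $N=B-(1-\epsilon)B^0$ is positive definite and has norm at most $\eta$. Then $(1-\epsilon)G^0+I_L\otimes N$ is a positive definite gadget for $B$ with at most $L(m-1)$ eigenvalues above $\eta$. Lemma 1 and Claim 1(i) finish the proof.

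*Case (a).* Here $\lambda=1/(2m-1)$ and $x=1/(m-1)$. Taking every $O_{jl}=-I$ gives $B^0=R\otimes I_K$, where $R$ is the Gram matrix of a regular simplex of unit vectors $u_j\in\mathbb R^{m-1}$. Let $G^0$ be the Gram matrix of the frames $u_j\otimes X_b$, with $X_b$ from Section 2.

For $B$, choose skew matrices $\Omega_1,\Omega_2$ with no common null vector, which is possible for $K\ge2$. Change $O_{j,j\pm k}$ to $-e^{\pm s\Omega_k}$ for $k=1,2$. The four offsets are distinct when $m\ge5$. On constant vectors, $B$ acts as
$$\beta\sum_k\big(2I-e^{s\Omega_k}-e^{-s\Omega_k}\big),$$
which is positive definite for small $s>0$. For even $K$, one invertible $\Omega_1$ suffices, and only $m\ge3$ is needed.

*Case (b).* Here $Kx\le1$, $m\ge3$ and $m-2<1/x\le m-1$. Choose $\theta\in(\pi/2,\pi]$ with $1-\cos\theta=1/x-(m-3)$. Let $\Omega$ be the $K\times K$ matrix with $\Omega_{2e-1,2e}=1=-\Omega_{2e,2e-1}$ for $e\le K/2$, and all other entries zero. Take $O_{j,j\pm1}=e^{\pm\theta\Omega}$ and all other $O_{jl}=-I$. With $Z$ the cyclic shift, this gives $B^0=R\otimes I+Y\otimes\Omega$, where
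$$R=(1+x)I-xJ+\tfrac x2(1+\cos\theta)(Z+Z^T),\qquad Y=\tfrac x2\sin\theta\,(Z-Z^T).$$
Both $R$ and $Y$ annihilate $\mathbf 1$. On $E=\mathbf 1^\perp$ we have $R\succeq I$ and $\|Y\|\le x<1$. This gives item 1. Slightly decreasing $\theta$ gives item 3.

For item 2, put $u_j=R^{1/2}e_j\in E$, and apply Lemma 4 to $Q=R^{-1/2}YR^{-1/2}$ on $E$. Consider the frames $[\gamma_1\Phi_bu_j,\dots,\gamma_K\Phi_bu_j]$ in $\mathbb R^{L(m-1)}$. Frames with different $b$ have skew overlap matrices. For equal $b$, the overlap is $R_{jl}I\pm Y_{jl}\Omega$, and the relabeling $j\mapsto-j$ removes a minus sign. Their Gram matrix is the required $G^0$. ∎

**Lemma 4.** *Let $K$ be even, and let $Q$ be a skew operator on a Euclidean space $E$ with $\|Q\|\le1/K$. For some $L\ge2$, a space of dimension $L\dim E$ carries anticommuting symmetric orthogonal operators $\gamma_1,\dots,\gamma_K$ and admits isometries $\Phi_1,\dots,\Phi_L$ from $E$, with orthogonal ranges, such that*
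$$\Phi_b^T\gamma_i\gamma_k\Phi_b=\pm\,\Omega_{ik}Q\qquad(i\ne k).$$
*The sign depends only on $b$.*

*Proof.* Let $h$ be the power of two in $[K/2,K)$, and put $Q'=hQ$, so that $\|Q'\|\le1$. Let the matrices $\gamma_i$ of Section 2 act on the first factor of $\mathbb R^{2^K}\otimes E$.

Fix $e\le K/2$. The operator $\gamma_{2e-1}\gamma_{2e}$ pairs the monomials into invariant planes $\mathcal P$. Every other $\gamma_i\gamma_k$ with $i<k$ maps $\mathcal P$ into $\mathcal P^\perp$.

Any two skew orthogonal matrices of equal size are orthogonally conjugate. On $\mathcal P\otimes E$, the operator $\gamma_{2e-1}\gamma_{2e}$ is therefore conjugate to the Halmos dilation
$$\begin{pmatrix}Q'&-(I+Q'^2)^{1/2}\\(I+Q'^2)^{1/2}&-Q'\end{pmatrix}.$$
This gives $2^K$ isometries $\Phi_b^e$ from $E$ with orthogonal ranges. They compress $\gamma_{2e-1}\gamma_{2e}$ to $(-1)^bQ'$, and every other $\gamma_i\gamma_k$ with $i<k$ to zero. For $K/2<e\le h$, take $\Phi_b^eu=e_b\otimes u$, which compresses all these products to zero.

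Let $H$ be a Hadamard matrix of order $h$. In the direct sum of $h$ copies of $\mathbb R^{2^K}\otimes E$, set
$$\Phi_{(b,f)}=h^{-1/2}\bigoplus_{e=1}^hH_{fe}\Phi_b^e.$$
These $L=h2^K$ isometries have orthogonal ranges. Each compression is the average over $e$ of the previous ones, which equals $(-1)^b\Omega_{ik}Q$. ∎

## 5. Ensembles that Agree on Every $k$ Spheres

In this section the axis covariances need not be isoclinic.

**Claim 5.** *Fix $k\ge2$, $K\ge1$ and $\epsilon>0$. For every sufficiently large $r$ and infinitely many $P$, there are positive definite axis covariances $\Gamma^\pm$ with identity diagonal blocks such that any $k$ spheres have the same joint law under both, while*
$$\Delta(\Gamma^-)\le\epsilon,\qquad \Delta(\Gamma^+)\ge K-\epsilon.$$

*Proof.* Let $C^\pm$ be the matrices of the quadratic forms
$$\tfrac12\sum_{j=1}^k(z_j-z_{j+1})^2+\tfrac12(z_{k+1}\pm z_1)^2.$$
Both have unit diagonal. The matrix $C^+$ is positive definite, and $C^-$ has rank $k$. Deleting any index breaks the cycle, and the two matrices then become conjugate by a diagonal sign matrix.

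Choose $n$ with $K(k/(k+1))^n<\epsilon/2$. Let $\Gamma^\pm$ be a direct sum of many copies of
$$\big[(1-\eta)(C^\pm)^{\otimes n}+\eta I\big]\otimes I_K.$$
Any $k$ spheres use at most $k$ indices in each tensor factor. Their two covariances therefore differ only by reversing the axes of some spheres, so their joint laws agree.

The least eigenvalue of $\Gamma^+$ is bounded below independently of $P$ and of $\eta\in(0,1)$. Claim 1(ii), with $\delta$ small and then $r$ large, gives $\Delta(\Gamma^+)\ge K-\epsilon$ for large $P$. The matrix $\Gamma^-$ has fewer than $\epsilon P/2$ eigenvalues above $\eta$. Given $r$, Claim 1(i) yields $\Delta(\Gamma^-)\le\epsilon$ for small $\eta$ and large $P$. ∎
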